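# An inexact restoration method for strongly stationary points of problems with complementarity constraints in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** We present an Inexact Restoration method for optimization problems in Hilbert space with complementarity or variational inequality constraints. Its optimization phase solves only strongly convex subproblems. Suppose that the data are smooth, the objective is bounded below, restoration is always possible, and the restored points are bounded. Then a stationarity measure exceeds $\varepsilon^2$ in at most $O(\varepsilon^{-2})$ iterations. If the underlying convex set is polyhedric or a symmetric cone, every accumulation point that satisfies a linear independence condition is strongly stationary. Neither strict complementarity nor a second order condition is needed. For Tikhonov regularized optimal control of the obstacle problem with unconstrained distributed controls, all these hypotheses hold automatically, and accumulation points exist. For convergent discretizations of this problem, the iteration bound does not depend on the mesh, and strong stationarity is preserved in the limit.

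**Keywords** Inexact restoration · Complementarity constraints · Strong stationarity · Obstacle problem · Mesh independence · Symmetric cones

## 1 Introduction

This paper deals with the problem

$$F(x)\to\min\quad\text{subject to } x=(u,v,w)\in G:=\{x\in U_{\rm ad}\times M\mid H(x)=0\},\tag{1}$$

where

$$M:=\{(v,w)\in K\times V\mid \langle w,z-v\rangle\ge0\ \text{ for all } z\in K\}.$$

Here $U,V,Z$ are real Hilbert spaces, and $U_{\rm ad}\subset U$ and $K\subset V$ are nonempty, closed, and convex. The maps $F:U\times V\times V\to\mathbb R$ and $H:U\times V\times V\to Z$ have derivatives that are Lipschitz continuous on bounded sets. If $K$ is a cone with dual cone $K^+$, then $(v,w)\in M$ is the complementarity condition $v\in K$, $w\in K^+$, $\langle v,w\rangle=0$.

Let $T_C$ denote the contingent cone of a set $C$. A point $x\in G$ is *strongly stationary* if there is $p\in Z$ with

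$$\langle\nabla F(x)-H'(x)^*p,\,e\rangle\ge0\quad\text{for all } e\in T_{U_{\rm ad}}(u)\times T_M(v,w).\tag{2}$$

This excludes descent directions in $T_G(x)$, which weak, C-, and M-stationarity do not. Mignot [19] proved in 1976 that strong stationarity is necessary for optimality in the distributed control of the obstacle problem. See [23] for abstract problems and [6, 25] for semidefinite and second order cones. Much less is known about algorithms that reach such points.

(I) For $K=\mathbb R^m_+$, descent directions at limit points can be excluded by working with the finitely many polyhedral pieces of $M$, see [9] and the recent papers [4, 16].

(II) For the control of the obstacle problem there are path-following and smoothing methods [13, 22], as well as descent and bundle methods [12, 14]. As far as we know, their guarantees are of C- or Clarke type, unless conditions are imposed on the iterates or on their limit, or nonconvex subproblems are solved globally. The optimality systems are compared in [11]. Discretizing and then using (I) does not close the gap: even strict local minimizers of the discrete problems may converge to a point that is not strongly stationary (Sect. 4.2).

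(III) For semidefinite complementarity constraints, augmented Lagrangian methods have been studied recently [15, 21]. The analysis in [21] is based on approximate weak and C-stationarity.

Our starting point is the Inexact Restoration (IR) scheme of Fischer and Friedlander [8], which goes back to Martínez and Pilotta [18]. For complementarity constraints, they proposed measuring infeasibility by $\|H\|+\sqrt{v^\top w}$. They asked what their optimality condition, the approximate gradient projection (AGP) condition, then means. They also asked which problems can be treated in this way, with optimal control among the intended applications.

Their tangent steps alone cannot give (2). For example, minimize $(v-1)^2+(w-1)^2$ subject to $v,w\ge0$ and $vw=0$. The projected gradient vanishes at every point $(s,s)$ with $s>0$. Hence the origin satisfies AGP, although it is a local maximizer (compare [1]). Moreover, at the origin the square root grows linearly along the tangent direction $(1,1)$. This case is excluded in [8, Lemma 4].

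We keep the square root and change the optimization phase. Steps that alter $v$ are computed separately from steps that alter $w$, which makes the complementarity gap convex. The square root is treated by logarithmically many convex majorants. The associated stationarity measure has the property that matters in infinite dimensions: its smallness can be passed to the limit, along the iterates as well as along a sequence of meshes.

Theorem 1 bounds the number of iterations, and Theorem 2 shows strong stationarity of accumulation points under the hypotheses stated in the abstract. Our main results are Theorems 3 and 4. They apply to the control of coercive linear variational inequalities over polyhedric sets. For Tikhonov regularized, unconstrained controls that act through a compact operator with dense range, they give strong stationarity from any starting point, with no assumption on the iterates or their limits, and an iteration bound that is uniform over convergent discretizations. To our knowledge, no earlier method with convex subproblems has been shown to have these properties. Theorem 5 covers symmetric cones.

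Several ingredients are known. Steps 1 and 2 of the algorithm, and the bound on the penalty parameter, are adapted from [8]. Square root penalties for equilibrium constraints are discussed in [17]. Deducing strong stationarity from two opposite pieces of $M$ and the uniqueness of a multiplier is a familiar argument, see [2, 17, 19]. Our contribution is to enforce the conditions for both pieces at an unknown limit point.

## 2 The inexact restoration algorithm

We describe $M$ by the gap function

$$g(v,w):=\sup_{z\in K}\langle w,v-z\rangle\in[0,\infty]\quad\text{for }(v,w)\in K\times V.$$

It is lower semicontinuous, it is convex in $w$, and its zero set is $M$. Moreover,

$$g(v',w)=g(v,w)+\langle w,v'-v\rangle\quad\text{for all }v,v'\in K.\tag{3}$$

The iterates lie in $\Omega:=\{(u,v,w)\in U_{\rm ad}\times K\times V\mid g(v,w)<\infty\}$. If $K$ is a cone, then $\Omega=U_{\rm ad}\times K\times K^+$ and $g(v,w)=\langle v,w\rangle$ on $\Omega$. Throughout, $F$ is assumed to be bounded below on $\Omega$. After adding a constant, $F\ge0$ on $\Omega$. The majorant of $\|H\|$ and the penalty function are

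$$h(x):=\sqrt{\|H(x)\|^2+g(v,w)},\qquad \Phi(x,\rho):=F(x)+\rho h(x).$$

Let $\mathcal W$ be a Hilbert space of bounded linear operators on $V$ whose norm dominates the operator norm, and suppose that $e^WK=K$ for all $W\in\mathcal W$. For cones, such operators are known as Lyapunov-like transformations [10]. The choice $\mathcal W=\{0\}$ is always allowed and suffices for distributed control. By the definition of $g$,

$$g(e^Wv,e^{-W^*}w)=g(v,w).\tag{4}$$

For $y=(u,v,w)\in\Omega$, a *step* is an element $d=(d_u,d_v,d_w,W)$ of $U\times V\times V\times\mathcal W$. Its trial point and its linearized displacement are

$$y\oplus d:=\big(u+d_u,\ e^W(v+d_v),\ e^{-W^*}(w+d_w)\big),\qquad \Lambda_yd:=(d_u,\ d_v+Wv,\ d_w-W^*w).$$

We use the two closed convex sets of steps

$$D_1(y):=\{d\mid u+d_u\in U_{\rm ad},\ v+d_v\in K,\ d_w=0\},\qquad D_2(y):=\{d\mid u+d_u\in U_{\rm ad},\ d_v=0\}.$$

On each of them the function

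$$q_y(d):=\|H(y)+H'(y)\Lambda_yd\|^2+g(v+d_v,w+d_w)$$

is convex and lower semicontinuous, and $q_y(0)=h(y)^2$. The change of $\Phi(\cdot,\rho)$ is modeled by

$$m(d;y,\rho,t):=\langle\nabla F(y),\Lambda_yd\rangle+\rho\Big(\sqrt{q_y(d)}-h(y)\Big)+\frac{\|d\|^2}{2t}.$$

Finally, let $\Sigma_k:=\{2^{-j}\mid j=0,1,\dots,\lceil2\log_2(k+1)\rceil\}$.

**Algorithm**

Let $r\in[0,1)$ and $\beta>0$.

**Step 0:** *Initialization.* Take $x^0\in\Omega$ and $\rho_0>0$. Put $t_0:=1$ and $k:=0$.

**Step 1:** *Restoration.* Find $y^k\in\Omega$ with

$$h(y^k)\le rh(x^k),\tag{5}$$

$$F(y^k)\le F(x^k)+\beta h(x^k).\tag{6}$$

**Step 2:** *Penalty parameter.* Let $\rho_{k+1}$ be the first of the numbers $\rho_k,2\rho_k,4\rho_k,\dots$ with

$$\Phi(y^k,\rho_{k+1})\le\Phi(x^k,\rho_{k+1})-h(x^k).\tag{7}$$

Put $t:=t_k$.

**Step 3:** *Convex subproblems.* For $i=1,2$ and all $\sigma\in\Sigma_k$, solve

$$\langle\nabla F(y^k),\Lambda_{y^k}d\rangle+\frac{\rho_{k+1}}{2\sigma}q_{y^k}(d)+\frac{\|d\|^2}{2t}\to\min\quad\text{subject to }d\in D_i(y^k).\tag{8}$$

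Among these solutions and $d=0$, let $d^k$ minimize $m(\cdot\,;y^k,\rho_{k+1},t)$. Denote the minimal value by $m_k\le0$.

**Step 4:** *Acceptance test.* If

$$\Phi(y^k\oplus d^k,\rho_{k+1})\le\Phi(y^k,\rho_{k+1})+m_k\tag{9}$$

fails, halve $t$ and return to Step 3.

**Step 5:** *Update.* Put $x^{k+1}:=y^k\oplus d^k$ and $t_{k+1}:=t$. Increase $k$ by one and return to Step 1.

**Remark 1** The number $\beta$ has to exist but need not be known. Each problem (8) is strongly convex and has a unique solution, at which $q_{y^k}$ is finite. Hence $x^{k+1}\in\Omega$ by (4). In finite dimensions with polyhedral $K$ and $U_{\rm ad}$, (8) can be written as a convex quadratic program. For $K=\mathbb R^m_+$ and diagonal $W$, the directions $(Wv,-W^*w)$ are tangent to the level sets of the products $v_iw_i$, like those used in [8].

Stationarity will be measured by

$$\chi(y,\rho,t):=\max\Big\{0,\ \sup_d\Big(-\langle\nabla F(y),\Lambda_yd\rangle-2\rho\sqrt{q_y(d)}-\frac{\|d\|^2}{2t}\Big)\Big\},\tag{10}$$

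where $d$ runs through the steps in $D_1(y)\cup D_2(y)$ with $q_y(d)\le1$. This function is nonincreasing in $\rho$ and nondecreasing in $t$.

**Remark 2** If $\chi\le\varepsilon^2\le1$, no such step with $\|d\|\le\varepsilon$ and $\sqrt{q_y(d)}\le\varepsilon^2$ lowers the linearized objective by more than $(1+2\rho+1/(2t))\varepsilon^2$. Without constraints, $\chi=\frac t2\|\nabla F(y)\|^2$. Thus $\varepsilon$ plays the role of a gradient norm.

To connect $\chi$ with (2), let $x=(u,v,w)\in G$ and define

$$\begin{aligned}
R_0&:=\{(Wv,-W^*w)\mid W\in\mathcal W\},\\
R_1&:=\{s(v'-v)\mid s\ge0,\ (v',w)\in M\},\\
R_2&:=\{s(w'-w)\mid s\ge0,\ (v,w')\in M\}.
\end{aligned}$$

We say that $M$ *splits* at $(v,w)$ if

$$T_M(v,w)\subset\operatorname{cl}\big(R_0+(R_1\times R_2)\big).\tag{11}$$

For polyhedric sets and for symmetric cones, (11) holds at every point (Lemmas 3 and 5).

The *linear independence constraint qualification* (LICQ) holds at $x$ if $H'(x)$ maps the subspace

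$$E(x):=\big(T_{U_{\rm ad}}(u)\cap-T_{U_{\rm ad}}(u)\big)\times R_0$$

onto a dense subspace of $Z$. In finite dimensions, with $K=\mathbb R^m_+$, all diagonal matrices as $\mathcal W$, and a box $U_{\rm ad}$, this is the usual MPCC-LICQ. We also put

$$D_i^0(x):=\{d\in D_i(x)\mid g(v+d_v,w+d_w)=0\},\qquad i=1,2.$$

**Lemma 1** *Let $x\in G$ and $\rho,t>0$. Suppose that*

$$\langle\nabla F(x),\Lambda_xd\rangle+2\rho\|H'(x)\Lambda_xd\|+\frac{\|d\|^2}{2t}\ge0\tag{12}$$

*for all $d\in D_1^0(x)\cup D_2^0(x)$ with $\|H'(x)\Lambda_xd\|<1$. Then there are $p_1,p_2\in Z$ with $\|p_i\|\le2\rho$ and*

$$\langle\nabla F(x)-H'(x)^*p_i,\Lambda_xd\rangle\ge0\quad\text{for all }d\in D_i^0(x),\ i=1,2.\tag{13}$$

*If, in addition, LICQ and (11) hold at $x$, then $x$ is strongly stationary.*

*Proof* The set $D_i^0(x)$ is the zero set of a nonnegative convex function on $D_i(x)$. So it is convex, and it contains $0$. Given $d\in D_i^0(x)$, apply (12) to $sd$, divide by $s$, and let $s\downarrow0$. This shows that $0$ minimizes the continuous convex function

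$$d\mapsto\langle\nabla F(x),\Lambda_xd\rangle+2\rho\|H'(x)\Lambda_xd\|$$

on $D_i^0(x)$. The sum and chain rules of convex analysis give (13) with $\|p_i\|\le2\rho$.

Put $\ell_i:=\nabla F(x)-H'(x)^*p_i$. Both sets $D_i^0(x)$ contain all steps $(u'-u,0,0,W)$ with $u'\in U_{\rm ad}$ and $W\in\mathcal W$. Hence $\ell_1$ and $\ell_2$ are nonnegative on $T_{U_{\rm ad}}(u)\times R_0$ and vanish on $E(x)$. Therefore $p_1-p_2$ is orthogonal to $H'(x)E(x)$, and LICQ gives $p_1=p_2$.

By (13), the common functional $\ell_1=\ell_2$ is also nonnegative on $\{0\}\times R_1\times\{0\}$ and on $\{0\}\times\{0\}\times R_2$. Taking sums and closures, we obtain (2) from (11). □

## 3 Convergence analysis

We first bound the parameters $\rho_k$ and $t_k$. Theorem 1 then gives the iteration bound, and Theorem 2 describes the accumulation points, which are always understood in the norm topology. Let

$$\Psi_k:=\frac{F(x^k)}{\rho_k}+h(x^k)\ge0,\qquad\bar\rho:=\max\Big\{\rho_0,\frac{2(\beta+1)}{1-r}\Big\}.$$

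**Lemma 2** *If Step 1 can always be carried out, then so can the other steps. Moreover, $\rho_k\le\bar\rho$ and*

$$\Psi_{k+1}\le\Psi_k-\frac{h(x^k)-m_k}{\rho_{k+1}}\quad\text{for all }k.\tag{14}$$

*If also $\|y^k\|\le R$ for all $k$, then $t_k\ge\bar t>0$ for all $k$. Here $\bar t$ depends only on $R$, $\bar\rho$, an upper bound for $\Psi_0$, and bounds and Lipschitz constants of $\nabla F$ and $H'$ on balls.*

*Proof* By (5) and (6),

$$\Phi(y^k,\rho)-\Phi(x^k,\rho)\le(\beta-\rho(1-r))h(x^k).$$

So (7) holds as soon as $\rho_{k+1}\ge(\beta+1)/(1-r)$, and Step 2 ends with

$$\rho_{k+1}\le\max\{\rho_k,\ 2(\beta+1)/(1-r)\}.\tag{15}$$

Next fix $R,\bar h\ge0$. Consider $y\in\Omega$ with $\|y\|\le R$ and $h(y)\le\bar h$, numbers $\rho\le\bar\rho$ and $t\le1$, and a step $d\in D_1(y)\cup D_2(y)$ with $m(d;y,\rho,t)\le0$. Since $\|\Lambda_y\|\le1+R$,

$$\tfrac12\|d\|^2\le(1+R)\|\nabla F(y)\|\,\|d\|+\bar\rho\bar h.$$

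Thus all these steps lie in one ball. On this ball the exponential series gives $\|y\oplus d-y-\Lambda_yd\|\le C\|d\|^2$. By Taylor's formula there is $L>0$, independent of $y,\rho,t,d$, with

$$|F(y\oplus d)-F(y)-\langle\nabla F(y),\Lambda_yd\rangle|+\bar\rho\,\|H(y\oplus d)-H(y)-H'(y)\Lambda_yd\|\le L\|d\|^2.$$

From (4) and the triangle inequality in $Z\times\mathbb R$,

$$h(y\oplus d)\le\sqrt{q_y(d)}+\|H(y\oplus d)-H(y)-H'(y)\Lambda_yd\|.$$

Together these estimates give

$$\Phi(y\oplus d,\rho)-\Phi(y,\rho)\le m(d;y,\rho,t)+\Big(L-\frac1{2t}\Big)\|d\|^2.\tag{16}$$

With $R=\|y^k\|$ and $\bar h=h(y^k)$, we see that (9) holds after finitely many halvings of $t$.

Adding (7) and (9) yields $\Phi(x^{k+1},\rho_{k+1})\le\Phi(x^k,\rho_{k+1})-h(x^k)+m_k$. Divide by $\rho_{k+1}$ and use $F\ge0$ and $\rho_{k+1}\ge\rho_k$ to obtain (14). In particular, $h(y^k)\le h(x^k)\le\Psi_0$. If $\|y^k\|\le R$ for all $k$, one constant $L$ therefore serves all iterations, and $\bar t:=\min\{1,1/(4L)\}$ has the required property. □

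**Theorem 1** *Suppose that Step 1 can always be carried out and that $\{y^k\}$ is bounded. Then*

$$\sum_{k=0}^\infty\big(h(y^k)+\chi(y^k,\bar\rho,\bar t)\big)\le\bar\rho\,(\Psi_0+1).\tag{17}$$

*Hence the inequality $h(y^k)+\chi(y^k,\bar\rho,\bar t)\le\varepsilon^2$ fails for at most $\bar\rho(\Psi_0+1)\varepsilon^{-2}$ indices $k$. For $\varepsilon\in(0,\frac12]$, it is first satisfied after $O(\varepsilon^{-2}\log\varepsilon^{-1})$ subproblems (8).*

*Proof* Write $y=y^k$, $\rho=\rho_{k+1}$, and $t=t_{k+1}$. Let $\sigma_k\le(k+1)^{-2}$ be the least element of $\Sigma_k$. Take $d\in D_i(y)$ with $q:=q_y(d)\le1$, and let $\sigma$ be the least element of $\Sigma_k$ with $\sigma\ge\sqrt q$. Then $\sigma\le\max\{2\sqrt q,\sigma_k\}$, so that

$$\frac q{2\sigma}+\frac\sigma2\le2\sqrt q+\frac{\sigma_k}2.$$

Let $\hat d$ solve (8) for these $i$ and $\sigma$. Using $h(y)\ge0$, the inequality $\sqrt a\le a/(2\sigma)+\sigma/2$, and the optimality of $\hat d$, we get

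$$\begin{aligned}
m_k&\le\langle\nabla F(y),\Lambda_y\hat d\rangle+\rho\Big(\frac{q_y(\hat d)}{2\sigma}+\frac\sigma2\Big)+\frac{\|\hat d\|^2}{2t}\\
&\le\langle\nabla F(y),\Lambda_yd\rangle+2\rho\sqrt q+\frac{\|d\|^2}{2t}+\frac{\rho\sigma_k}2.
\end{aligned}$$

Since also $m_k\le0$, it follows that

$$\chi(y^k,\bar\rho,\bar t)\le\chi(y^k,\rho,t)\le-m_k+\tfrac12\bar\rho\sigma_k.$$

By (14), $\sum_k(h(x^k)-m_k)\le\bar\rho\Psi_0$. With $h(y^k)\le h(x^k)$ and $\sum_k\sigma_k<2$, this proves (17).

The parameter $t$ is halved at most $\log_2(1/\bar t)$ times in the whole run. Each pass through Step 3 solves $2|\Sigma_k|=O(\log(k+2))$ subproblems. This gives the last assertion. □

**Remark 3** The exponent in the iteration bound cannot be improved by a first order method whose guarantee is independent of the dimension. This is already true without constraints, by Remark 2 and [5].

**Theorem 2** *Under the assumptions of Theorem 1, let $x^*$ be an accumulation point of $\{y^k\}$. Then $x^*\in G$, and (13) holds at $x^*$ for some $p_1,p_2$. If LICQ and (11) hold at $x^*$, then $x^*$ is strongly stationary.*

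*Proof* Pass to a subsequence with $y^k=(u^k,v^k,w^k)\to x^*=(u^*,v^*,w^*)$. By (17), $H(y^k)\to0$ and $g(v^k,w^k)\to0$. Lower semicontinuity of $g$ gives $x^*\in G$. By Lemma 1 it suffices to verify (12) at $x^*$ with $\bar\rho$ and $\bar t$.

For $d\in D_1^0(x^*)$, put

$$\tilde d^k:=(u^*+d_u-u^k,\ v^*+d_v-v^k,\ 0,\ W)\in D_1(y^k).$$

By (3), $\langle w^*,d_v\rangle=0$ and

$$g(v^*+d_v,w^k)=g(v^k,w^k)+\langle w^k,v^*+d_v-v^k\rangle\to0.$$

For $d\in D_2^0(x^*)$, put

$$\tilde d^k:=(u^*+d_u-u^k,\ 0,\ w^*+d_w-w^k,\ W)\in D_2(y^k).$$

Since $g(v^*,w^*+d_w)=0$, (3) gives

$$g(v^k,w^*+d_w)=\langle w^*+d_w,v^k-v^*\rangle\to0.$$

In both cases $\tilde d^k\to d$ and $q_{y^k}(\tilde d^k)\to\|H'(x^*)\Lambda_{x^*}d\|^2$. If this limit is less than $1$, then $\tilde d^k$ is admissible in (10) for large $k$, and so

$$\langle\nabla F(y^k),\Lambda_{y^k}\tilde d^k\rangle+2\bar\rho\sqrt{q_{y^k}(\tilde d^k)}+\frac{\|\tilde d^k\|^2}{2\bar t}\ge-\chi(y^k,\bar\rho,\bar t).$$

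The right-hand side tends to zero by (17), and (12) follows. □

**Remark 4** The proof shows why Step 3 returns to the large values of $\sigma$ in every iteration. The gap of $\tilde d^k$ tends to zero at an unknown rate. A method that only increases the weight $1/\sigma$ may therefore penalize $\tilde d^k$ too heavily. One fixed weight is not adequate either, because in infinite dimensions the constraint $g=0$ need not have a Lagrange multiplier at a minimizer [3].

## 4 Dealing with variational inequalities and conic constraints

We now verify the hypotheses of Sect. 3. Section 4.1 treats the control of variational inequalities, Sect. 4.2 their discretization, and Sect. 4.3 symmetric cones.

### 4.1 Optimal control of variational inequalities

For $(v,w)\in M$, the *critical cone* is $\mathcal K:=T_K(v)\cap w^\perp$. By (3), $R_1=\mathbb R_+(K-v)\cap w^\perp$. The set $K$ is *polyhedric* if $\operatorname{cl}R_1=\mathcal K$ for all $(v,w)\in M$. The following facts are standard [19, 23, 24], and we include their short proof.

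**Lemma 3** *If $K$ is polyhedric, then $M$ splits at each of its points, for any $\mathcal W$. Moreover, with $(\ell_u,\ell_v,\ell_w):=\nabla F(x)-H'(x)^*p$, condition (2) is equivalent to*

$$\ell_u\in T_{U_{\rm ad}}(u)^+,\qquad\ell_v\in\mathcal K^+,\qquad\ell_w\in\mathcal K.$$

*Proof* We have $(v,w')\in M$ exactly when $w'\in T_K(v)^+$. So $R_2=T_K(v)^++\mathbb Rw$. The dual cone of $R_2$ is $\mathcal K$, and hence $\operatorname{cl}R_2=\mathcal K^+$.

Let $(v_n,w_n)\in M$, $s_n\downarrow0$, and $(v_n-v,w_n-w)/s_n\to(a,b)$. Then $a\in T_K(v)$ and

$$0\le\langle w,v_n-v\rangle\le\langle w-w_n,v_n-v\rangle=O(s_n^2),$$

so $a\in\mathcal K$. If $v'\in K$ and $\langle w,v'-v\rangle=0$, then

$$\langle w_n-w,v'-v\rangle=\langle w_n,v'-v\rangle\ge\langle w_n,v_n-v\rangle\ge\langle w_n-w,v_n-v\rangle=O(s_n^2).$$

Thus $b\in R_1^+=\mathcal K^+$. We have shown $T_M(v,w)\subset\mathcal K\times\mathcal K^+=\operatorname{cl}(R_1\times R_2)$, which implies (11). On the other hand, $T_M(v,w)$ contains $R_1\times\{0\}$ and $\{0\}\times R_2$. Its dual cone is therefore $\mathcal K^+\times\mathcal K$. □

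Now consider (1) with $Z=V$ and

$$F(x)=j(v)+\frac\alpha2\|u\|^2,\qquad H(x)=Av-Bu-b-w.\tag{18}$$

In Sects. 4.1 and 4.2 we assume the following:

- $A:V\to V$ is linear and bounded, and $\langle Av,v\rangle\ge\mu\|v\|^2$ for some $\mu>0$.
- $B:U\to V$ is linear and compact, and $b\in V$.
- $\alpha>0$, and $j:V\to[0,\infty)$ has an $L_j$-Lipschitz gradient.

The constraints say that $v$ is the unique solution $S(u)$ of the variational inequality

$$v\in K,\qquad\langle Av-Bu-b,z-v\rangle\ge0\quad\text{for all }z\in K.$$

It is well known that $\|S(u)-S(u')\|\le\mu^{-1}\|B(u-u')\|$. The next lemma is the usual gap estimate for strongly monotone problems.

**Lemma 4** *With $c:=\mu^{-1}+\mu^{-1/2}$, we have $\|v-S(u)\|\le c\,h(x)$ for all $x=(u,v,w)\in\Omega$.*

*Proof* Let $s:=S(u)$ and $w_s:=As-Bu-b$. Since $\langle w,v-s\rangle\le g(v,w)$ and $\langle w_s,v-s\rangle\ge0$,

$$\mu\|v-s\|^2\le\langle H(x)+w-w_s,v-s\rangle\le\|H(x)\|\,\|v-s\|+g(v,w).$$

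Hence $\|v-s\|\le\|H(x)\|/\mu+\sqrt{g(v,w)/\mu}$. □

By *state restoration* we mean any choice of $y^k\in\Omega$ that satisfies (5) and has the same control as $x^k$. This amounts to solving the variational inequality inexactly. It is always possible, because the exact solution gives $h(y^k)=0$.

**Theorem 3** *Apply the Algorithm with state restoration to (18), starting from any $x^0\in\Omega$.*

*(a) Condition (6) holds with one $\beta$ for all $k$, and $\{y^k\}$ is bounded, so that Theorem 1 applies. The constants $\beta,\bar\rho,\bar t$ and the bound on $\|y^k\|$ depend only on $\mu,\alpha,r,\rho_0$ and on upper bounds for $\|A\|$, $\|B\|$, $\|b\|$, $L_j$, $\|S(0)\|$, and $\Psi_0$.*

*(b) The sequence $\{y^k\}$ is relatively compact.*

*(c) If $K$ is polyhedric, every accumulation point of $\{y^k\}$ at which LICQ holds is strongly stationary. If, moreover, $U_{\rm ad}=U$ and $B$ has dense range, then every accumulation point is strongly stationary. That is, there is $p$ with*

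$$\alpha u+B^*p=0,\qquad\nabla j(v)-A^*p\in\mathcal K^+,\qquad p\in\mathcal K.\tag{19}$$

*Proof* (a) Suppose that $x^k=(u,v,w)$ has been generated, and let $y^k=(u,\hat v,\hat w)$. Inequality (14) follows from the tests (7) and (9) alone, so $\Psi_k\le\Psi_0$. Hence $j(v)\le\rho_k\Psi_0$ and $h(x^k)\le\Psi_0$. Since $j\ge0$, we have $\|\nabla j\|^2\le2L_j\,j$. Lemma 4 gives $\|\hat v-v\|\le2c\,h(x^k)$. Therefore

$$F(y^k)-F(x^k)\le\beta_kh(x^k),\qquad\beta_k:=2c\sqrt{2L_j\rho_k\Psi_0}+2c^2L_j\Psi_0.$$

The proof of Lemma 2 shows that iteration $k$ can be completed and that (15) holds with $\beta_k$ in place of $\beta$. Thus

$$\rho_{k+1}\le\max\{\rho_k,\ a_1\sqrt{\rho_k}+a_2\}$$

with $a_1,a_2\ge0$ independent of $k$. Choose $\hat\rho\ge\rho_0$ with $a_1\sqrt{\hat\rho}+a_2\le\hat\rho$. By induction, $\rho_k\le\hat\rho$ for all $k$. So $\{\beta_k\}$ is bounded, which proves (6).

By (7) and (14), $F(y^k)\le\hat\rho\Psi_0$ and $h(y^k)\le\Psi_0$. The first inequality bounds the controls and $\nabla F(y^k)$. Lemma 4 and the Lipschitz continuity of $S$ then bound $\hat v$, and $\hat w=A\hat v-Bu-b-H(y^k)$ is bounded as well. All these bounds, and hence $\bar t$, depend only on the listed quantities.

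(b) Now write $y^k=(u^k,v^k,w^k)$. Any subsequence has a further subsequence along which $u^k$ converges weakly to some $u^*\in U_{\rm ad}$. Then $Bu^k\to Bu^*$, since $B$ is compact. By $h(y^k)\to0$ and Lemma 4,

$$v^k\to S(u^*),\qquad w^k\to AS(u^*)-Bu^*-b.$$

Let $e^k:=u^*-u^k$ and $s:=\min\{1,\alpha\bar t\}$. The step $(se^k,0,0,0)$ belongs to $D_1(y^k)$, and its value of $q_{y^k}$ tends to zero because $Be^k\to0$. Also $\langle u^k,e^k\rangle=-\|e^k\|^2+o(1)$. Inserting this step into (10) gives

$$\chi(y^k,\bar\rho,\bar t)\ge\Big(s\alpha-\frac{s^2}{2\bar t}\Big)\|e^k\|^2-o(1)\ge\frac{s\alpha}2\|e^k\|^2-o(1).\tag{20}$$

By (17), $e^k\to0$.

(c) Apply Theorem 2 and Lemma 3. If $U_{\rm ad}=U$, then $H'(x)E(x)$ contains the range of $B$. So LICQ holds everywhere when this range is dense. □

**Remark 5** Let $\omega\subset\mathbb R^N$ be open and bounded. Take $U=L^2(\omega)$ and $V=H_0^1(\omega)$ with the inner product $\int\nabla v\cdot\nabla z$. Put

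$$A=I,\qquad B=(-\Delta)^{-1},\qquad j(v)=\tfrac12\|v-v_d\|_{L^2}^2,\qquad K=\{v\in V\mid v\ge\psi\}\ne\emptyset.$$

This is the distributed control of the obstacle problem. The set $K$ is polyhedric [19, 24]. The adjoint $B^*$ is the embedding of $V$ into $U$, which is compact and injective. So $B$ is compact and has dense range. For $U_{\rm ad}=U$, all parts of Theorem 3 apply without further assumptions, and (19) is Mignot's system.

**Remark 6** A nontrivial $\mathcal W$ allows localized or constrained controls. In Remark 5 let $\psi=0$. Let $\mathcal W$ consist of the multiplications by restrictions to $\omega$ of functions in $H^s(\mathbb R^N)$, $s>1+N/2$, with a suitably scaled norm. Let $x\in G$ and $\xi:=-\Delta w$. Then LICQ holds at $x$ if $\omega$ is the union of three open sets with these properties:

- $L^2(\omega_1)\subset T_{U_{\rm ad}}(u)$.
- On $\omega_2$, the state $v$ is positive and continuously differentiable.
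- On $\omega_3$, we have $v=0$, and $\xi$ is an almost everywhere positive $L^2$ function.

Indeed, let $p$ be orthogonal to $H'(x)E(x)$. Then $p=0$ on $\omega_1$, and

$$\int\nabla p\cdot\nabla(\varphi v)+\xi(\varphi p)=0\quad\text{for all }\varphi\in C_c^\infty(\omega).$$

Taking $\varphi$ supported in $\omega_3$ gives $p=0$ there. On $\omega_2$ we have $\xi=0$, and the products $\varphi v$ are dense in $H_0^1(\omega_2)$ for $\varphi\in C_c^\infty(\omega_2)$. So $p$ is harmonic on $\omega_2$. Hence $p\in H_0^1(\omega)$ is harmonic on $\omega$, and $p=0$. In this situation the control has to be free only near the free boundary and the biactive set.

### 4.2 Mesh independence

In this subsection, $K$ is polyhedric, $U_{\rm ad}=U$, $B$ has dense range, and $\mathcal W=\{0\}$. We omit the last component of a step.

Let $U_n\subset U$ and $V_n\subset V$ be closed subspaces whose orthogonal projections $\Pi_n$ and $P_n$ converge pointwise to the identity. Let $K_n\subset V_n$ be nonempty, closed, and convex, and suppose that the metric projections satisfy

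$$P_{K_n}z\to P_Kz\quad\text{for all }z\in V.\tag{21}$$

This is the usual consistency condition, namely convergence in the sense of Mosco [20].

The $n$-th discrete problem is (18) on $U_n\times V_n\times V_n$, with $K_n$, $P_nA$, $P_nB$, $P_nb$ in place of $K,A,B,b$. Its objects are denoted by $S_n,H_n,g_n,h_n,\chi_n,\Omega_n$. We run the Algorithm with state restoration on each discrete problem. We use the same $r$ and $\rho_0$ for all $n$, and starting points $x^0_n\in\Omega_n$ for which $F(x_n^0)+h_n(x^0_n)$ is bounded. The restored points are called $y_n^k$.

**Theorem 4** *Under these assumptions the following hold.*

*(a) There are $\bar\rho,\bar t,C>0$, independent of $n$, such that for every $\varepsilon>0$ the inequality $h_n(y_n^k)+\chi_n(y_n^k,\bar\rho,\bar t)\le\varepsilon^2$ fails for at most $C\varepsilon^{-2}$ indices $k$.*

*(b) Fix $\rho,t>0$. Let $y_n\in\Omega_n$ be bounded, with $h_n(y_n)+\chi_n(y_n,\rho,t)\to0$ as $n\to\infty$ through some infinite index set. Then a subsequence converges to a strongly stationary point of the undiscretized problem.*

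*(c) There is a compact set $\mathcal S$ of strongly stationary points of the undiscretized problem with the following property. For every $\delta>0$ there are $n_\delta$ and $N_\delta$ such that, for each $n\ge n_\delta$, we have $\operatorname{dist}(y_n^k,\mathcal S)\le\delta$ for all but at most $N_\delta$ indices $k$.*

*Proof* Let $\tau:=\mu/\|A\|^2$, so that $\theta:=\|I-\tau A\|<1$. The point $S_n(u)$ is the fixed point of $v\mapsto P_{K_n}(v-\tau(Av-Bu-b))$, and the same holds for $S(u)$ with $P_K$. For $u_n\in U_n$, $u\in U$, and $z:=S(u)-\tau(AS(u)-Bu-b)$, it follows that

$$(1-\theta)\|S_n(u_n)-S(u)\|\le\|P_{K_n}z-P_Kz\|+\tau\|B(u_n-u)\|.\tag{22}$$

(a) By (21) and (22), $\{S_n(0)\}$ is bounded. All the other quantities in Theorem 3(a) are bounded uniformly in $n$, with the same $\mu$ and $\alpha$. So Theorem 1 gives the assertion. We also obtain a bound $\|y_n^k\|\le R$ for all $n$ and $k$.

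(b) Write $y_n=(u_n,v_n,w_n)$, and pass to a subsequence along which $u_n$ converges weakly to $u^*$. Lemma 4 for the discrete problem, (22), and the compactness of $B$ give $v_n\to v^*:=S(u^*)$. Consequently

$$w_n=P_n(Av_n-Bu_n-b)-H_n(y_n)\to w^*:=Av^*-Bu^*-b.$$

The estimate (20), with $e^k$ replaced by $\Pi_nu^*-u_n$ and $\bar\rho,\bar t$ by $\rho,t$, shows that $u_n\to u^*$. Thus $y_n\to x^*:=(u^*,v^*,w^*)\in G$. It remains to verify (12) at $x^*$.

For $d\in D_1^0(x^*)$, put $v_n':=P_{K_n}(v^*+d_v)$ and $\tilde d_n:=(\Pi_nd_u,\,v_n'-v_n,\,0)$. Then $\tilde d_n\to d$ by (21), and

$$g_n(v_n',w_n)=g_n(v_n,w_n)+\langle w_n,v_n'-v_n\rangle\to\langle w^*,d_v\rangle=0.$$

For $d\in D_2^0(x^*)$, put $w':=w^*+d_w$. Then $(v^*,w')\in M$, which means $v^*=P_K(v^*-w')$. Define

$$z_n:=P_n(v^*-w'),\qquad v_n':=P_{K_n}z_n,\qquad w_n':=v_n'-z_n\in V_n.$$

Then $v_n'\to v^*$, $w_n'\to w'$, and $g_n(v_n',w_n')=0$. Hence $\tilde d_n:=(\Pi_nd_u,\,0,\,w_n'-w_n)\to d$, and

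$$g_n(v_n,w_n')=\langle w_n',v_n-v_n'\rangle\to0.$$

In both cases $\tilde d_n$ is a step of the discrete problem at $y_n$, and $H_n(y_n)+H_n'(y_n)\tilde d_n\to H'(x^*)d$. If $\|H'(x^*)d\|<1$, insert $\tilde d_n$ into the definition of $\chi_n$ and pass to the limit. This gives (12). Lemmas 1 and 3 complete the proof of (b).

(c) Let $\mathcal S$ be the set of limits of all convergent sequences as in (b) with $\rho=\bar\rho$, $t=\bar t$, and $\|y_n\|\le R$. By (a) and (b), $\mathcal S$ is nonempty and consists of strongly stationary points.

Given points $s_1,s_2,\dots$ of $\mathcal S$, choose $n_1<n_2<\cdots$ and $y_{n_l}\in\Omega_{n_l}$ of norm at most $R$ with

$$\|y_{n_l}-s_l\|+h_{n_l}(y_{n_l})+\chi_{n_l}(y_{n_l},\bar\rho,\bar t)\le1/l.$$

By (b), a subsequence converges, and its limit lies in $\mathcal S$. So $\mathcal S$ is compact.

For each $\delta>0$ there are $\varepsilon>0$ and $n_\delta$ such that $\operatorname{dist}(y,\mathcal S)\le\delta$ whenever $n\ge n_\delta$, $y\in\Omega_n$, $\|y\|\le R$, and $h_n(y)+\chi_n(y,\bar\rho,\bar t)\le\varepsilon^2$. Otherwise some sequence as in (b) would stay at distance more than $\delta$ from $\mathcal S$, although a subsequence converges to a point of $\mathcal S$. Now (a) gives the assertion with $N_\delta:=C\varepsilon^{-2}$. □

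**Remark 7** Part (b) is false if smallness of $\chi_n$ is replaced by strong stationarity for the discrete problem, or even by strict local optimality. In Remark 5 take $\omega=(0,1)$, $\alpha=1$, $b=0$, and

$$v_d(s)=(1+\pi^4)\sin\pi s,\qquad\psi(s)=\sin\pi s-|s-\tfrac13|.$$

Without the obstacle, the optimal pair is $u^*=\pi^2\sin\pi s$, $v^*=\sin\pi s$. The point $x^*=(u^*,v^*,0)$ is feasible, and $v^*$ touches $\psi$ at $\frac13$. System (19) would require $p=-u^*$ and $p(\frac13)\ge0$. So $x^*$ is not strongly stationary.

Now use $U_n=U$, linear finite elements on a uniform mesh of width $2^{-n}$, and the obstacle condition at the nodes. Then (21) holds. By the standard error estimates, the discrete minimizers without obstacle converge to $x^*$, with nodal state errors $O(4^{-n})$. Every node is at least $2^{-n}/3$ away from $\frac13$. Hence, for large $n$, these states lie strictly above the obstacle at all nodes, and they give strict local minimizers of the discrete problem with obstacle. By Theorem 4(b), $\chi_n$ stays away from zero at these points for any fixed $\rho$ and $t$.

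### 4.3 Complementarity over symmetric cones

Let $V$ be a Euclidean Jordan algebra with product $\circ$ and the trace inner product, and let $K$ be its cone of squares. This covers all finite products of orthants, second order cones, and semidefinite cones. These cones are self-dual but in general not polyhedric. We take for $\mathcal W$ the Lie algebra of the automorphism group of $K$. For the semidefinite cone it consists of the maps $v\mapsto Qv+vQ^\top$ with square matrices $Q$.

We use the following facts from [7, Chaps. II–IV].

- Each $z\in V$ has a spectral decomposition $z=\sum_i\lambda_ic_i$, and $P_Kz=\sum_i\max\{\lambda_i,0\}c_i$.
- The frame $\{c_i\}$ yields the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. For $a\in V_{ij}$ with $i<j$, we have $c_i\circ a=c_j\circ a=a/2$, and $c_l\circ a=0$ for all other $l$.
- With $L_az:=a\circ z$, each commutator $[L_a,L_b]$ is a derivation. A derivation $W$ is skew-adjoint, and $e^W$ is an orthogonal automorphism of the algebra. In particular, $W\in\mathcal W$.

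**Lemma 5** *For a symmetric cone $K$ and this $\mathcal W$, the set $M$ splits at each of its points.*

*Proof* By Moreau's decomposition, $M=\{(P_Kz,P_K(-z))\mid z\in V\}$. Let $(v,w)\in M$ and $z:=v-w=\sum_i\lambda_ic_i$. Let $V_>$, $V_0$, $V_<$ be the sums of the spaces $V_{ij}$ for which $\lambda_i$ and $\lambda_j$ are both positive, both zero, or both negative. These are mutually orthogonal subalgebras that annihilate each other. Put $\hat V:=V_>\oplus V_0\oplus V_<$.

For $a\in V_{ij}$ with $i<j$, the derivation $W=[L_a,L_{c_i}]$ satisfies $Wc_i=a/4$, $Wc_j=-a/4$, and $Wc_l=0$ otherwise. So $Wz=(\lambda_i-\lambda_j)a/4$. Hence the map $(W,\hat z)\mapsto e^W\hat z$, defined for derivations $W$ and $\hat z\in\hat V$, has a surjective derivative at $(0,z)$.

Let $(v',w')\in M$ be close to $(v,w)$, and put $z':=v'-w'$. By the implicit function theorem,

$$z'=e^W\hat z\quad\text{with}\quad\|W\|+\|\hat z-z\|=O(\|z'-z\|).$$

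The components of $\hat z$ in $V_>$ and $V_<$ are close to $v$ and $-w$. In these subalgebras they therefore have only positive and only negative eigenvalues, respectively. It follows that

$$\hat v:=P_K\hat z\in V_>\oplus V_0,\qquad\hat w:=P_K(-\hat z)\in V_0\oplus V_<.$$

Thus $\langle\hat v,w\rangle=\langle v,\hat w\rangle=0$, so that $\hat v-v\in R_1$ and $\hat w-w\in R_2$. Since $e^W$ commutes with $P_K$ and $W=-W^*$,

$$(v',w')=(e^W\hat v,e^W\hat w)=(v,w)+(Wv,-W^*w)+(\hat v-v,\hat w-w)+O(\|z'-z\|^2).$$

Passing to limits of difference quotients proves (11). □

**Theorem 5** *Let $K$ be a symmetric cone, with $\mathcal W$ as above. Suppose that Step 1 can always be carried out and that $\{y^k\}$ is bounded. Then the bounds of Theorem 1 hold, and every accumulation point of $\{y^k\}$ at which LICQ holds is strongly stationary.*

*Proof* Combine Theorems 1 and 2 with Lemma 5. □

**Remark 8** Suppose that all spaces have finite dimension, $U_{\rm ad}=U$, $G\neq\emptyset$, and LICQ holds on $G$. Then restoration is possible, with one $\beta$, on every bounded subset of $\Omega$.

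To see this, let $v,w\in K$, $v':=P_K(v-w)$, and $w':=P_K(w-v)$. Then $(v',w')\in M$ and $v-v'=w-w'$, so

$$\|v-v'\|^2=\langle v-v',w-w'\rangle\le\langle v,w\rangle.$$

Hence $x':=(u,v',w')$ satisfies $\|x'-x\|+\|H(x')\|=O(h(x))$. Near a feasible point, LICQ and the implicit function theorem give a step $d=(d_u,0,0,W)$ of norm $O(\|H(x')\|)$ with $x'\oplus d\in G$. So $\operatorname{dist}(x,G)=O(h(x))$ near each feasible point. By compactness, the same holds on bounded subsets of $\Omega$. A nearest point of $G$ then satisfies (5) and (6).

## 5 Final remarks

The square root majorant proposed in [8] is well suited to the optimal control of variational inequalities. It pays for restoration with a constant that does not depend on the dimension. Combined with the two convex sets of steps, it also lets the algorithm test, at nearby iterates, the directions that are critical at the limit point. No active set has to be identified, so the analysis carries over to function spaces, to mesh refinement, and to symmetric cones.

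Some limitations should be noted. Without LICQ we obtain only the two systems (13), and minimizers need not be strongly stationary in that case. The explicit iteration bound concerns $h$ and $\chi$, while the number $N_\delta$ in Theorem 4(c) comes from a compactness argument. Our bounds count exactly solved convex subproblems, whose conditioning worsens as $\sigma$ decreases, and we have not tested the method numerically. Local rates of convergence remain open, as does the treatment of nonpolyhedric sets in function spaces, such as pointwise gradient constraints.
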